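\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd,mdframed}

\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\sd}{\mathbb D}
\newcommand{\sol}{\mathrm S}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Post}{\mathrm{Post}}
\newcommand{\Reach}{\mathrm{Reach}}
\newcommand{\Effect}{\mathrm{Effect}}
\newcommand{\seq}{\mathbin{\fatsemi}}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\buchi}{\square\lozenge B}

\title{A Short Proof of Compositionality for Almost-Sure B\"uchi Objectives in MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of Compositionality}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Van der Vegt, Watanabe, Hasuo and Junges summarize a finite open Markov
decision process by its \emph{solution}. For each entrance and each memoryless
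randomized strategy that does not lose locally, the solution records the
reachable exits and whether a B\"uchi vertex is reachable. Their main theorem
gives exact equations for the solution of a sequential composition, a sum and a
trace. We give a short, self-contained proof of this theorem in its original
generality. It has two steps: (1)~we replace strategies by sets of vertices,
for which the trace equation follows by cutting paths at the feedback wire, and
(2)~we obtain sequential composition by applying the trace equation repeatedly
to a sum.
\end{abstract}

\section{Introduction}

Markov decision processes (MDPs) model systems that combine choice with chance.
The MDPs met in verification are often too large to be built in one piece.
Compositional verification~\cite{CLM89} therefore analyzes the parts of a model
separately and combines the results.

We work with \emph{string diagrams} of MDPs~\cite{WEAH23}. Here, finite MDPs
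with entrances and exits are put in sequence, put side by side, or fed back
into themselves by a \emph{trace}. The objective is to visit a set of B\"uchi
vertices infinitely often with probability one. For this objective, van der
Vegt, Watanabe, Hasuo and Junges~\cite{VWHJ25} introduced a summary of a
component called its \emph{solution}. It lists the \emph{effects} of the
memoryless randomized strategies that do not lose inside the component, where
an effect consists of the reachable exits and a bit that tells whether a
B\"uchi vertex is reachable. Their main theorem~\cite[Thm.~1]{VWHJ25} computes
the solution of a composite from the solutions of its parts.

This paper asks how little is needed to prove that theorem. The proof
in~\cite[App.~B]{VWHJ25}, the only one we know of, treats sequential
composition and trace separately. Each takes four lemmas: one on the vertices
reached by a union of strategies, one on the effect of that union, and one each
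for soundness and completeness. Three auxiliary lemmas support these eight.

Our first step is to keep only the set of vertices that a strategy reaches. The
sets that occur, which we call \emph{witnesses}, have a description that does
not mention strategies. Combining local behaviors then means taking a union of
sets, whose effect can be read off at once. What remains of the trace equation
is to cut a path at its first and last passage through the feedback wire.

Our second step removes the separate decomposition argument for sequential
composition. To put two components in sequence, one can put them side by side
and connect them one wire at a time. Each connection is a trace, and the
resulting instances of the trace equation add up to the equation for sequential
composition.

To sum up, we contribute a proof of all three equations
of~\cite[Thm.~1]{VWHJ25} from two elementary lemmas
(Lems.~\ref{lem:witness} and~\ref{lem:trace}), with no added hypothesis and no
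appeal to outside results. As a by-product, Sect.~\ref{sec:shortcut} shows that
replacing components by their shortcuts preserves the winning entrances, when
unconnected exits are kept as losing sinks. The origins of the ideas we use are
discussed in Sect.~\ref{sec:related}.

\section{Preliminaries}

We use the setting of~\cite{VWHJ25}. Graphs are finite and directed, and
$\Post(v)$ is the set of successors of $v$. Paths are finite, may repeat
vertices, and may have length zero. We say that $u$ \emph{reaches $v$ within
$R$} if some path from $u$ to $v$ has all its vertices in $R$.

\begin{definition}[MDP and strategy]
An \emph{MDP} is a graph on a vertex set $V=V_1\uplus V_P$ of \emph{player-1}
and \emph{probabilistic} vertices, in which every edge has one end in each
part, together with a set $B\subseteq V_P$ of \emph{B\"uchi vertices}. A
\emph{strategy} $\sigma$ assigns a possibly empty set
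$\sigma(v)\subseteq\Post(v)$ to each $v\in V_1$. A \emph{$\sigma$-path} is a
path in which every step from a vertex $v\in V_1$ goes to $\sigma(v)$. The set
of end points of $\sigma$-paths from $v$ is $\Reach_\sigma(v)$.
\end{definition}

\begin{definition}[B\"uchi objective]\label{def:buchi}
We write $i,\sigma\models\buchi$ if $\Reach_\sigma(v)$ meets $B$ for every
$v\in\Reach_\sigma(i)$. The vertex $i$ \emph{wins} if this holds for some
$\sigma$.
\end{definition}
The set $\sigma(v)$ stands for the support of a memoryless randomized choice,
and Def.~\ref{def:buchi} is the usual graph description of almost-sure B\"uchi
acceptance~\cite[Ch.~10]{BK08}. As in~\cite{VWHJ25}, it serves as the
definition.

\subsection{Compositional MDPs}

\begin{definition}[roMDP]
A \emph{rightward open MDP} (roMDP) is an MDP with two disjoint, totally
ordered sets $\mathsf I,\mathsf O\subseteq V_1$ of \emph{entrances} and
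\emph{exits}. Entrances have no predecessors, and exits have no successors.
\end{definition}

\begin{definition}[operations]\label{def:ops}
Let $\cA$ and $\cB$ be roMDPs.
\begin{itemize}
\item The \emph{sum} $\cA\oplus\cB$ is their disjoint union, with the entrances
and exits of $\cA$ listed first.
\item Let $o$ be an exit and $e$ an entrance of $\cA$. The roMDP
$\tr_{o,e}(\cA)$ arises from $\cA$ by adding a probabilistic vertex $*\notin B$
and the \emph{wire} $o\to *\to e$. In it, $o$ is no longer an exit and $e$ is
no longer an entrance. The \emph{trace} $\tr(\cA)$ is the case where $o$ is the
last exit and $e$ the last entrance.
\item Let $\cA$ have exits $o_1,\dots,o_l$ and $\cB$ have entrances
$e_1,\dots,e_l$. The \emph{sequential composition} $\cA\seq\cB$ arises from the
disjoint union by redirecting all edges into $o_k$ to $e_k$ and deleting $o_k$,
for each $k$. It has the entrances of $\cA$ and the exits of $\cB$.
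\end{itemize}
In each case the B\"uchi vertices are those of the operands.
\end{definition}
A \emph{string diagram} $\sd$ is a well-formed term over $\seq$, $\oplus$ and
$\tr$ whose leaves are roMDPs. Evaluating it gives an roMDP $\sem\sd$.

\begin{mdframed}
\textbf{Problem Statement:} Determine the winning entrances of $\sem\sd$ from
summaries of the leaves of $\sd$.
\end{mdframed}

\section{Compositional Solution}

We recall the summary proposed in~\cite{VWHJ25}, describe it by sets of
vertices, and then prove that it composes.

\begin{definition}[no-lose strategy]\label{def:nolose}
A strategy $\sigma$ in an roMDP is \emph{no-lose} from a vertex $i$ if every
$v\in\Reach_\sigma(i)$ satisfies $\Reach_\sigma(v)\cap\mathsf O\neq\emptyset$
or $v,\sigma\models\buchi$, and if $\sigma(v)=\emptyset$ for all
$v\in V_1\setminus\Reach_\sigma(i)$.
\end{definition}

\subsection{Local Solution}

\begin{definition}[effect and solution]
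The \emph{effect} of a set $R$ of vertices of $\cA$ is
$\Effect(R):=\tup{R\cap\mathsf O,b}$, where $b=\top$ if $R$ meets $B$ and
$b=\bot$ otherwise. For a vertex $i$, let
\[
\sol_\cA(i):=\{\Effect(\Reach_\sigma(i))\mid\sigma\text{ is no-lose from }i\}.
\]
The \emph{solution} $\sol_\cA$ is this map restricted to the entrances.
\end{definition}
The \emph{join} of two effects is
$\tup{T_1,b_1}\sqcup\tup{T_2,b_2}:=\tup{T_1\cup T_2,b_1\vee b_2}$.

A strategy enters the solution only through the set $\Reach_\sigma(i)$. We now
describe these sets directly.

\begin{definition}[witness]
A \emph{goal} of an roMDP is an exit or a B\"uchi vertex. A \emph{witness from
$i$} is a set $R$ of vertices with $i\in R$ such that
\begin{description}
\item[(W1)] $R$ is \emph{closed}: $\Post(v)\subseteq R$ for all
$v\in R\cap V_P$;
\item[(W2)] $i$ reaches every vertex of $R$ within $R$;
\item[(W3)] every vertex of $R$ reaches a goal within $R$.
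\end{description}
\end{definition}
In other words, a witness is a closed, non-empty union of paths from $i$ to
goals.

\begin{lemma}[witnesses]\label{lem:witness}
For every vertex $i$ of an roMDP $\cA$,
\[
\sol_\cA(i)=\{\Effect(R)\mid R\text{ is a witness from }i\}.
\]
\end{lemma}
\begin{proof}
If $\sigma$ is no-lose from $i$, then $\Reach_\sigma(i)$ satisfies (W1) and
(W2) by construction. It satisfies (W3) because either alternative in
Def.~\ref{def:nolose} gives a $\sigma$-path from $v$ to a goal.

Given a witness $R$, put $\sigma(v):=\Post(v)\cap R$ for $v\in V_1\cap R$ and
$\sigma(v):=\emptyset$ elsewhere. By (W1), the $\sigma$-paths that start in $R$
are exactly the paths within $R$, so $\Reach_\sigma(i)=R$ by (W2). If $v\in R$
and $\Reach_\sigma(v)$ contains no exit, then by (W3) each of its vertices has
a $\sigma$-path to $B$, that is, $v,\sigma\models\buchi$. Hence $\sigma$ is
no-lose from $i$. \qed
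\end{proof}

\subsection{Compositionality of the Solution}

We state the theorem together with the operations on solutions
from~\cite[Defs.~14--16]{VWHJ25}, naming entrances and exits by their vertices
instead of their indices. The proof then takes the operations one at a time.

\begin{theorem}[compositionality~\cite{VWHJ25}]\label{thm:main}
For all roMDPs $\cA$ and $\cB$ for which the respective composite is defined,
\[
\sol_{\cA\oplus\cB}=\sol_\cA\oplus\sol_\cB,\qquad
\sol_{\tr(\cA)}=\tr(\sol_\cA),\qquad
\sol_{\cA\seq\cB}=\sol_\cA\seq\sol_\cB .
\]
\end{theorem}
Here $(\sol_\cA\oplus\sol_\cB)(i)$ is $\sol_\cA(i)$ or $\sol_\cB(i)$, according
to which summand contains $i$. With $o,e,o_k,e_k$ as in Def.~\ref{def:ops}, the
other two operations are
\begin{align}
\tr(\sol_\cA)(i):={}&\{\tup{T,b}\in\sol_\cA(i)\mid o\notin T\}\cup{}\notag\\
&\left\{\tup{(T_1\cup T_2)\setminus\{o\},b_1\vee b_2}\,\middle|\,
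\begin{array}{l}
\tup{T_1,b_1}\in\sol_\cA(i),\ o\in T_1,\\
\tup{T_2,b_2}\in\sol_\cA(e),\\
\tup{T_2,b_2}\neq\tup{\{o\},\bot}
\end{array}\right\},\label{eq:tr}\\
(\sol_\cA\seq\sol_\cB)(i):={}&
\left\{\tup{\emptyset,b}\sqcup\bigsqcup_{k:\,o_k\in T}Y_k\,\middle|\,
\begin{array}{l}
\tup{T,b}\in\sol_\cA(i),\\
Y_k\in\sol_\cB(e_k)\text{ for each }o_k\in T
\end{array}\right\}.\label{eq:seq}
\end{align}

\subsubsection{Sum Composition.}
The witnesses from $i$ depend only on the part of the roMDP that $i$ can reach.
Forming a sum leaves this part unchanged, so
$\sol_{\cA\oplus\cB}=\sol_\cA\oplus\sol_\cB$ by Lem.~\ref{lem:witness}.

\subsubsection{Trace.}
A witness that uses the wire consists of what is reached before the wire and
what is reached after it. These two parts may overlap.

\begin{lemma}[cutting a wire]\label{lem:trace}
Let $o$ be an exit, $e$ an entrance, and $i$ any vertex of $\cA$. The witnesses
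from $i$ in $\tr_{o,e}(\cA)$ are exactly
\begin{enumerate}
\item[(a)] the witnesses from $i$ in $\cA$ that avoid $o$, and
\item[(b)] the sets $P\cup\{*\}\cup Q$, where $P$ is a witness from $i$ in
$\cA$ that contains $o$, and $Q$ is a witness from $e$ in $\cA$ that contains a
goal other than $o$.
\end{enumerate}
\end{lemma}
\begin{proof}
The goals of $\tr_{o,e}(\cA)$ are the goals of $\cA$ other than $o$. The only
successor of $o$ is $*$, and the only predecessor of $*$ is $o$. So, by (W3)
and (W2), a witness contains both or neither. For a set containing neither,
(W1)--(W3) mean the same in the two roMDPs, which gives (a). We show that the
witnesses containing both are the sets in (b).

Let $R=P\cup\{*\}\cup Q$ be as in (b). It is closed, since $P$ and $Q$ are
closed and $e\in Q$. Within $R$, the vertex $i$ reaches all of $P$, including
$o$, and hence also $*$, $e$ and all of $Q$. Both $o$ and $*$ reach, via $e$, a
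goal in $Q$ other than $o$. Every other vertex of $R$ reaches a goal of $\cA$
within $P$ or $Q$, and if that goal is $o$, it continues as just described. So
$R$ is a witness.

Conversely, let $R$ be a witness containing $o$ and $*$, and hence $e$. Put
$R':=R\setminus\{*\}$, and let $P$ and $Q$ be the sets of vertices that $i$ and
$e$, respectively, reach within $R'$. No path within $R'$ leaves $P$ or $Q$,
and both sets satisfy (W1) and (W2) in $\cA$. If a path within $R$ has its ends
in $R'$ and visits $*$, then its \emph{prefix} before the first visit ends in
$o$, its \emph{suffix} after the last visit starts in $e$, and both lie within
$R'$. Apply this to the paths given by (W2) and (W3) for $R$.
\begin{itemize}
\item Taking prefixes shows that, within $R'$, the vertex $i$ reaches $o$ and
every vertex reaches a goal of $\cA$. So $o\in P$, and $P$ and $Q$ are
witnesses in $\cA$.
\item Taking suffixes shows that, within $R'$, every vertex is reached from $i$
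or $e$, and $e$ reaches a goal other than $o$. So $R'=P\cup Q$, and $Q$
contains such a goal. \qed
\end{itemize}
\end{proof}
Every witness contains a goal, so $Q$ contains a goal other than $o$ exactly
when $\Effect(Q)\neq\tup{\{o\},\bot}$. The effects of the sets in (a) and (b)
therefore form the two sets on the right of~\eqref{eq:tr}. By
Lem.~\ref{lem:witness}, that right-hand side equals $\sol_{\tr_{o,e}(\cA)}(i)$,
\emph{for every exit $o$, entrance $e$ and vertex $i$ of $\cA$}. In particular,
$\sol_{\tr(\cA)}=\tr(\sol_\cA)$.

\subsubsection{Sequential Composition.}
Fix an entrance $i$ of $\cA$. We connect $\cA$ to $\cB$ one wire at a time:
\[
\cC_0:=\cA\oplus\cB,\qquad
\cC_k:=\tr_{o_k,e_k}(\cC_{k-1})\quad(1\le k\le l).
\]
Contracting each wire $o_k\to *_k\to e_k$ of $\cC_l$ to $e_k$ gives
$\cA\seq\cB$. Such a wire can be entered only at $o_k$ and left only at $e_k$,
and it contains neither $i$ nor a goal. Hence a path from $i$ to a goal that
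meets a wire runs through all of it. Contraction thus matches the unions of
such paths in the two roMDPs one to one, and it changes neither closedness nor
effects. So $\sol_{\cA\seq\cB}(i)=\sol_{\cC_l}(i)$.

We compute $\sol_{\cC_l}(i)$ by the trace equation, starting from
$\sol_{\cC_0}(i)=\sol_\cA(i)$. The wires do not change the part that $e_k$ can
reach, so $\sol_{\cC_{k-1}}(e_k)=\sol_\cB(e_k)$. These effects contain no exit
of $\cA$; in particular, none is $\tup{\{o_k\},\bot}$. By~\eqref{eq:tr}, step
$k$ therefore keeps the effects without $o_k$, and replaces each $\tup{T,b}$
with $o_k\in T$ by the effects
\[
\tup{T\setminus\{o_k\},b}\sqcup Y_k,\qquad Y_k\in\sol_\cB(e_k).
\]
No step introduces an exit of $\cA$. After all $l$ steps, each exit $o_k$ of an
effect in $\sol_\cA(i)$ has thus been replaced exactly once, by a freely chosen
$Y_k$. The result is~\eqref{eq:seq}, which completes the proof of
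Thm.~\ref{thm:main}. \qed

\subsection{Bottom-up Verification}

By Thm.~\ref{thm:main}, evaluating $\sd$ on the solutions of its leaves yields
$\sol_{\sem\sd}$; this is the bottom-up algorithm of~\cite{VWHJ25}. The winning
entrances are then read off as in~\cite[Lem.~3]{VWHJ25}. We include the short
argument for completeness.

\begin{lemma}[winning]\label{lem:win}
A vertex $i$ of $\cA$ wins iff $\tup{\emptyset,\top}\in\sol_\cA(i)$.
\end{lemma}
\begin{proof}
If $i,\sigma\models\buchi$, then $v,\sigma\models\buchi$ for all
$v\in\Reach_\sigma(i)$. No such $v$ is an exit, since an exit cannot reach $B$.
Emptying $\sigma$ outside $\Reach_\sigma(i)$ gives a no-lose strategy with
effect $\tup{\emptyset,\top}$. For the converse, take $v=i$ in
Def.~\ref{def:nolose}. \qed
\end{proof}

\section{Shortcut Graph}\label{sec:shortcut}

The second algorithm of~\cite{VWHJ25} rests on replacing each component by a
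graph of its effects. Since our trace equation holds at every start vertex, it
justifies this replacement too. This section is not needed for
Thm.~\ref{thm:main}.

\begin{definition}[shortcut]
The \emph{shortcut} $\hat\cA$ of an roMDP $\cA$ has the same entrances and
exits, and no other player-1 vertices. For each entrance $j$ and each
$t=\tup{T,b}\in\sol_\cA(j)$, it has a probabilistic vertex $\tup{j,t}$ with
sole predecessor $j$ and successor set $T$, which is a B\"uchi vertex iff
$b=\top$. The diagram $\hat\sd$ is $\sd$ with every leaf replaced by its
shortcut.
\end{definition}

\begin{corollary}\label{cor:shortcut}
An entrance of a leaf of $\sd$ wins in $\sem\sd$ iff it wins in
$\sem{\hat\sd}$.
\end{corollary}
\begin{proof}
The witnesses from an entrance $j$ of $\hat\cA$ consist of $j$, any non-empty
set of vertices $\tup{j,t}$, and their successors. Their effects are the joins
of non-empty subsets of $\sol_\cA(j)$. A union of witnesses from $j$ is a
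witness, so $\sol_\cA(j)$ is closed under joins. Hence
$\sol_{\hat\cA}=\sol_\cA$.

Evaluate $\sd$ and $\hat\sd$ with the uncontracted roMDP $\cC_l$ in place of
each sequential composition. This does not change which leaf entrances win: the
extra vertices $o_k$ and $*_k$ are not B\"uchi vertices and only pass the play
on to $e_k$. Each of the two results is the sum of all leaves followed by a
sequence of traces, and the sequence is the same for both. The two sums have
the same sets $\sol(j)$ at all leaf entrances $j$. By~\eqref{eq:tr}, this
agreement survives each trace. Now apply Lem.~\ref{lem:win}. \qed
\end{proof}
Cor.~\ref{cor:shortcut} is the counterpart of~\cite[Thm.~2]{VWHJ25}. The
shortcut graph used there bypasses the connected exits and the vertices $*$ of
$\sem{\hat\sd}$, and it has an edge from each $\tup{j,\tup{\emptyset,\top}}$
back to $j$. Neither change affects which entrances win. Its definition also
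omits the unconnected exits. We keep them as losing sinks, in line with the
treatment in~\cite[Ex.~2]{VWHJ25}. This is necessary: the entrance of
$i\to p\to o$ with $p\in B$ does not win, but it would if $o$ were erased.

\section{Related Work}\label{sec:related}

The proof draws on work about string diagrams and on standard graph arguments.

\paragraph{Compositional Verification with String Diagrams.}
The closest work is~\cite{VWHJ25}, to which the notion of solution, the
operations on solutions and Thm.~\ref{thm:main} are due. Its trace proof
already splits a strategy into the parts reachable from two entrances and
recombines strategies by union. Lem.~\ref{lem:trace} carries out this idea on
sets, and Lem.~\ref{lem:witness} absorbs the characterization of no-lose
strategies in~\cite[Lem.~2]{VWHJ25}. What we dispense with is the analysis of
unions of strategies and the separate decomposition for sequential composition.
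We do not revisit the strategy refinement algorithm of that paper. String
diagrams of MDPs come from~\cite{WEAH23}, which proves decomposition equalities
for expected rewards. Shortcut constructions appear in~\cite{WVHRJ24} for MDPs
and in~\cite{W24} for parity games.

\paragraph{Closed Sets and Traces.}
Describing almost-sure properties by closed sets in which every vertex has a
path to a target is classical~\cite{dA97,BK08}. Chatterjee and
{\L}\k{a}cki~\cite{CL13} use such a description for dynamic programming over
tree decompositions. Conditions (W2) and (W3) together are trimness in the
sense of automata theory, and cutting paths at a distinguished vertex is
familiar from the construction of McNaughton and Yamada~\cite{MY60}. That
composition can be expressed by sum, symmetry and trace is a known law of
traced symmetric monoidal categories~\cite{JSV96}, called generalized
yanking~\cite{AHS02}. We checked the instance we need directly.

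\section{Conclusion}

We have reproved the compositionality of solutions for almost-sure B\"uchi
objectives in finite rightward open MDPs. Once strategies are replaced by
witnesses, the only decomposition needed is that of a witness at a single wire.
It gives the trace equation directly and the equation for sequential
composition by iteration. It would be interesting to know whether parity
objectives admit an equally small argument.

\end{document}
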